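# How Far Can a Counter Sketch Be Overloaded? The Critical Load for Power Law Flow Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Cramér–Rao analysis of the counter array sketch gives a variance exponential in the load $\alpha$, which suggests that $A$ counters are useless beyond $\alpha\approx\log A$. We find the true limit for flow size distributions with $\theta_k\asymp k^{-1-\rho}$, in the standard model of independent counters with known load. Locally uniform consistent estimation is possible if and only if $\alpha=o(\alpha_*)$, where $\alpha_*$ is $(\log A)^{1+\rho}$ for $\rho<2$, $(\log A)^3/\log\log A$ for $\rho=2$, and $(\log A)^3$ for $\rho>2$. For $1\le\alpha=o(\alpha_*)$ we determine the exact exponent of the local minimax error, in probability, for each fixed $\theta_k$. It is a subharmonic envelope, and one estimator attains it without knowing $\rho$.**

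## I. Introduction

The counter array of Kumar et al. [8] hashes $N_f$ flows into $A$ packet counters and leaves collisions unresolved. Its accuracy for the flow size distribution $\boldsymbol\theta$ depends on the load $\alpha=N_f/A$.

Tune and Veitch [13] compared this sketch with flow sampling (FS) using Fisher information. Their Cramér–Rao lower bound (CRLB) for $\theta_k$ is at least $\theta_k(1-\theta_k)e^\alpha/(\alpha A)$, and they deduce that FS at any rate $p_f\ge e^{-\alpha}$ is at least as good. Later designs thin the flows to keep the load bounded [4], [14]. On this evidence the sketch should fail near $\alpha=\log A$, the load at which collision-free counters disappear.

The CRLB, however, concerns unbiased estimators, and it is blind to the constraints $\theta_k\ge0$. We ask what the same counters reveal to an arbitrary estimator.

In statistics this inversion is called *decompounding* [3], and is mostly studied at bounded load. For jumps with a density, Duval and Kappus [7] obtain consistency up to loads of about $\frac14\log A$. For real-valued jumps, Duval [6] proves impossibility when the load is a power of $A$. To our knowledge, no threshold between these two scales has been identified.

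We locate it for power law flow sizes with tail index $\rho$, in the independent counter model of [13]. There are three findings.

1. *Critical load.* For $\rho\ne2$ it is $(\log A)^{1+\min(\rho,2)}$. In particular, when $\rho>2$, a small fixed error requires $\exp(\Theta(\alpha^{1/3}))$ counters, where the CRLB suggests $\exp(\Theta(\alpha))$.
2. *Exact exponent.* Below the critical load, the locally minimax squared error for a fixed $\theta_k$ is $e^{-(1+o(1))\Lambda}$ in probability, with $\Lambda$ given by an obstacle problem in the unit disc. It equals the Cramér–Rao exponent $\log A-\alpha$ exactly when $\alpha\le(\log A)/x_c$, for a constant $x_c\in(1,3]$ depending on $\boldsymbol\theta$.
3. *Other traffic.* Consistency needs no power law. A bounded mean allows any load $o(\log^2A)$, and a bounded second moment any load $o(\log^3A)$. This part also holds for a fixed set of randomly hashed flows.

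The mechanism is that nonnegativity bounds the generating function of $\boldsymbol\theta$ on the unit disc, while an overloaded sketch still measures that function accurately near the point $1$. Continuing a bounded analytic function from a short arc is an idea from Borwein and Erdélyi [2], trace reconstruction [5], [10], and population recovery [9], [12]. The exponent $1/3$ appears there too, and [12] exhibits a transition beyond which unbiased estimation fails. Those observation models are linear, whereas here the unknown is multiplied by $\alpha$ and exponentiated. We must control this nonlinearity and, to get the exact exponent, use the noise level inside the disc as well as on its boundary.

Section II defines the model and the exponent. Section III analyzes the estimator, and Section IV proves the matching lower bound. Section V derives the critical load and revisits the comparison with FS. Section VI concludes.

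## II. Information Analysis

### A. Traffic Model

Let $\Theta$ be the set of probability distributions on $\{1,2,\dots\}$, and let $G(s)=\sum_k\theta_ks^k$ for $\boldsymbol\theta\in\Theta$. As in [13], the load is known and we observe $A$ independent counters, which do not overflow. Their common law $(c_j)$ has generating function

$$C^*(s)=\sum_{j\ge0}c_js^j=e^{\alpha(G(s)-1)}.\tag{1}$$

Throughout, $\alpha\ge1$, logarithms are natural, $\mathbb D$ is the open unit disc, and

$$L=\log A,\qquad x=L/\alpha .$$

We call $\boldsymbol\theta$ a *power law* if, for some $\rho>0$ and $M\ge1$,

$$M^{-1}k^{-1-\rho}\le\theta_k\le Mk^{-1-\rho}\quad\text{for all }k\ge1.\tag{2}$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\rho$ and $M$. We use the neighborhoods

$$U_\eta=\{\boldsymbol\vartheta\in\Theta:|\vartheta_k-\theta_k|\le\eta\theta_k\text{ for all }k\}.$$

Under (2) the maximum flow size $W$ is infinite, as it is for the closed-form estimator of [13]. For fixed $W$ the $e^\alpha$ law can fail for a simpler reason: when $W=2$, the average count gives an unbiased estimate with variance at most $4/(\alpha A)$. None of our proofs uses the CRLB.

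### B. Noise in the Generating Function

Define

$$V(s)=\sum_k\theta_k|1-s^k|^2=1-2\operatorname{Re}G(s)+G(|s|^2).$$

By (1),

$$C^*(|s|^2)=|C^*(s)|^2e^{\alpha V(s)}.\tag{3}$$

The empirical generating function of the counters therefore has relative variance $(e^{\alpha V(s)}-1)/A$ at $s$. Since $V(0)=1$, the factor $e^\alpha$ is the cost of reading it at the origin. Near $s=1$ the noise is much smaller.

To describe $V$ there, let

$$\psi(t)=\sum_k\theta_k\min(1,k^2t^2).$$

Then $\psi(2t)\le4\psi(t)$, and Jensen's inequality gives

$$1-G(r)\le\sqrt{\psi(1-r)},\qquad 0\le r\le1.\tag{4}$$

Under (2), direct summation shows that on $(0,1]$ the function $\psi(t)$ has order $t^\rho$, $t^2\log(2/t)$ or $t^2$, according as $\rho<2$, $\rho=2$ or $\rho>2$. Hence, with $\gamma=\min(\rho,1)$,

$$\psi(\delta t)\lesssim\delta^\gamma\psi(t),\qquad 0<\delta\le1,\quad 0\le t\le3.\tag{5}$$

Define $a=a(x)\in(0,1]$ by $\psi(a)=\min(x,1)$. The next lemma, proved in Appendix A, shows that $a$ is the size of the region where the sketch is accurate.

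*Lemma 1:* Assume (2), and let $|s|,|s'|\le1$. There is a constant $K=K(\rho,M)$ such that:

(i) $V(s)\ge V(|s|)$, $\;V(s)\ge\theta_1|1-s|^2$, and $V(s)\asymp\psi(|1-s|)$.

(ii) If $V(s)<x$, then $|1-s|\le Ka(x)$.

(iii) If $0<\delta\le1/8$, $0\le t\le1$ and $|s'-s|\le3\delta(|1-s|+t)$, then

$$V(s')\le(1+\delta')V(s)+\delta'\psi(t),\qquad\text{where }\delta'=K\delta^{\gamma/2}.$$

### C. The Envelope

Consider the logarithm of the squared error in $G(s)$, divided by $\alpha$. The noise level suggests the bound $V(s)-x$, and $|G|\le1$ suggests the bound $0$. The logarithm of the modulus of an analytic function is also subharmonic.

Accordingly, call $u$ *$x$-admissible* if it is subharmonic on $\mathbb D$ and $u\le\min(0,V-x)$. Define

$$\Phi(x)=\inf\{-u(0):u\text{ is }x\text{-admissible}\},\qquad \Lambda=\alpha\,\Phi(L/\alpha).\tag{6}$$

*Theorem 1:* The function $\Phi$ is convex and nondecreasing, and $\max(0,x-1)\le\Phi(x)\le x$. There is $x_c\in(1,3]$ such that $\Phi(x)=x-1$ exactly when $x\ge x_c$. Under (2), for all $x>0$ and $0\le\xi\le1$,

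$$\Phi(x)\asymp x\,a(x),\qquad \Phi((1+\xi)x)-\Phi(x)\lesssim\xi\,\Phi(x).\tag{7}$$

*Proof:* Monotonicity is immediate, and convexity follows by averaging admissible functions. The constant $-x$ is admissible and $V(0)=1$, which gives the two bounds.

If $u$ is $x$-admissible and $t\ge0$, then $u-t$ is $(x+t)$-admissible. So $\Phi$ is continuous and $\Phi(x)-(x-1)$ is nonincreasing. This difference vanishes for $x\ge3$, where the harmonic function $1-x-2\operatorname{Re}G$ is admissible. The sub-mean inequality on circles of radius tending to $1$ gives

$$\Phi(x)\ge\frac1{2\pi}\int_{-\pi}^{\pi}\big(x-V(e^{i\omega})\big)_+\,d\omega .$$

The right side is positive for $x>0$, because $V(1)=0$. Hence $1<x_c\le3$.

Now assume (2). By Lemma 1(i) and (5), $V(e^{i\omega})\le x/2$ on an arc of length $\gtrsim a$. Thus $\Phi(x)\gtrsim xa$. Conversely, the harmonic function

$$u(s)=-(K+1)^2\,x\operatorname{Re}\frac{a}{1-s+a}$$

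is negative on $\mathbb D$, and is at most $-x$ when $|1-s|\le Ka$. By Lemma 1(ii) it is admissible, so $\Phi(x)\lesssim xa$.

Finally, (5) gives $a(2x)\lesssim a(x)$, so $\Phi(2x)\lesssim\Phi(x)$. Convexity on $[x,2x]$ yields the second part of (7). ■

## III. Estimation Under Overload

Here and in Section IV we take $\alpha\le L^4$, so that fixed powers of $\alpha$ are $A^{o(1)}$. Larger loads are treated in Section V.

### A. The Estimator

Let $\hat c_j$ be the fraction of counters with value $j$. For $\boldsymbol\vartheta\in\Theta$ put

$$Q(\boldsymbol\vartheta)=\sum_{j\ge0}\frac{(\hat c_j-c_j(\boldsymbol\vartheta))^2}{(j+1)^2\,c_j(\boldsymbol\vartheta)},$$

with $0/0=0$ and other divisions by zero infinite. Let $\hat{\boldsymbol\theta}\in\Theta$ minimize $Q$ to within $1/A$. Since $Q$ is continuous in $\ell_1$ where finite, the choice can be made measurably from a countable dense set. The estimator has no tuning parameter.

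We have $\mathbb E\,Q(\boldsymbol\theta)\le\pi^2/(6A)$. By Markov's inequality, with probability at least $1-2/L$, both $Q(\boldsymbol\theta)$ and $Q(\hat{\boldsymbol\theta})$ are at most $2L/A$. Call this the *good event*. Write

$$g(s)=\alpha\sum_k(\hat\theta_k-\theta_k)s^k,\qquad \tau=\alpha\sqrt{10L/A}=A^{-1/2+o(1)}.$$

Because $\hat{\boldsymbol\theta}$ is a probability distribution, $|g|\le2\alpha$ on $\mathbb D$.

*Lemma 2:* On the good event, for $|s|=r<1$,

$$|e^{g(s)}-1|\le\frac{2\tau}{(1-r)\,|C^*(s)|},\tag{8}$$

$$|e^{g(s)}-1|\le\frac{\tau\,(1+e^{g(r^2)/2})}{1-r}\,e^{\alpha V(s)/2}.\tag{9}$$

*Proof:* Let $\boldsymbol\vartheta$ be either $\boldsymbol\theta$ or $\hat{\boldsymbol\theta}$. The tilted law $c_j(\boldsymbol\vartheta)r^{2j}/C^*_{\boldsymbol\vartheta}(r^2)$ is compound Poisson with intensities $\alpha\vartheta_kr^{2k}$. Since $kr^k\le1/(1-r)$, its mean is at most $\alpha/(1-r)$ and its variance at most $\alpha/(1-r)^2$. By Cauchy–Schwarz,

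$$\Big|\sum_j\hat c_js^j-C^*_{\boldsymbol\vartheta}(s)\Big|^2\le Q(\boldsymbol\vartheta)\sum_j(j+1)^2c_j(\boldsymbol\vartheta)r^{2j}\le\frac{\tau^2\,C^*_{\boldsymbol\vartheta}(r^2)}{(1-r)^2}.$$

Apply the triangle inequality, use $C^*_{\hat{\boldsymbol\theta}}=C^*e^g$, and divide by $|C^*(s)|$. The bound $C^*_{\boldsymbol\vartheta}(r^2)\le1$ gives (8), and (3) gives (9). ■

### B. Continuation from an Arc

This subsection does not assume (2).

*Lemma 3:* Suppose $\psi(t)\le Bt^\beta$ for all $t$, where $\beta>0$. Let $b\in(0,1]$ satisfy $\psi(b)\le x/16$, and put $r_0=1-A^{-1/8}$. For $A\ge A_0(\beta,B)$, on the good event,

$$\log\frac{|g(s)|}{2\alpha}\le-\frac{Lb}{5\pi}\cdot\frac{r_0^2-|s|^2}{(|r_0-s|+b)^2},\qquad |s|<r_0.$$

*Proof:* Consider the arc $s=r_0e^{i\omega}$, $|\omega|\le b$. By (4),

$$1-\operatorname{Re}G(s)\le1-G(r_0)+\sum_k\theta_k(1-\cos k\omega)\le\sqrt{BA^{-\beta/8}}+2\psi(b).$$

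For large $A$, therefore, $|C^*(s)|\ge e^{-1}A^{-1/8}$ on the arc, and (8) gives $|e^{g}-1|\le A^{-1/5}$ there.

As $g(r_0)$ is real, continuity shows that $g$ is the principal logarithm of $e^g$ along the whole arc. Hence $|g|\le2A^{-1/5}$ on it. The subharmonic function $\log(|g|/2\alpha)$ is thus at most $-L/5$ on the arc, and at most $0$ on the rest of the circle. Bound it by its Poisson integral, using $|r_0e^{i\omega}-s|\le|r_0-s|+b$ on the arc. ■

*Theorem 2:* Let $0<\beta\le2$ and $\sum_kk^\beta\theta_k\le B$. For $A\ge A_0(\beta,B)$ and $1\le\alpha\le L^4$, with probability at least $1-2/L$,

$$|\hat\theta_k-\theta_k|\le2^{k+1}\exp\left(-\frac L{200}\min\Big\{1,\Big(\frac{L}{16B\alpha}\Big)^{1/\beta}\Big\}\right)\quad\text{for all }k.$$

If $\alpha=o(L^{1+\beta})$, then $\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_1\to0$ uniformly over such $\boldsymbol\theta$.

*Proof:* Here $\psi(t)\le Bt^\beta$. Apply Lemma 3 with $b=\min\{1,(x/16B)^{1/\beta}\}$. Once $r_0\ge0.9$, its right side is at most $-Lb/200$ on $|s|=1/2$. Cauchy's estimate gives the first claim. The second follows because, for every $n$,

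$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_1=2\sum_k(\theta_k-\hat\theta_k)_+\le2\sum_{k\le n}|\hat\theta_k-\theta_k|+2\sum_{k>n}\theta_k,\tag{10}$$

and the last sum is at most $Bn^{-\beta}$. ■

Appendix C shows that Theorem 2 also holds for a fixed set of flows under random hashing, with a least squares fit in place of $Q$.

### C. Attaining the Envelope

Inequality (9) has the right exponent, but it involves the unknown value $g(r^2)$ and controls $g$ only modulo $2\pi i$. Lemma 3 removes both obstacles.

*Theorem 3:* Assume (2) and fix $\eta\in(0,1)$. There are $K_\eta$ and $A_0$, depending only on $\eta,\rho,M$, such that for $A\ge A_0$ and $1\le\alpha\le L^4$, with probability at least $1-2/L$,

$$(\hat\theta_k-\theta_k)^2\le K_\eta^{\,k}\,e^{-(1-\eta)\Lambda}\quad\text{for all }k.$$

*Proof:* Work on the good event, and suppose $g\not\equiv0$. Fix a small $\delta\le1/8$ and put $r_1=1-\delta a$. Since $x\ge L^{-3}$, (5) gives $a\gtrsim L^{-3/\gamma}$. We first show that, for large $A$,

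$$u(s):=\frac2\alpha\log\frac{|g(s)|}{2\alpha}\le\min\{0,\,V(s)-(1-\delta)x\},\qquad|s|\le r_1.\tag{11}$$

Only points with $V(s)<x$ need an argument. By Lemma 1(ii), both $s$ and $|s|^2$ then lie within $2Ka$ of $1$. Both have modulus at most $r_1$.

By (5), Lemma 3 applies with $\beta=\gamma$ and some $b\asymp a$. For large $A$ we have $r_0-r_1\ge\delta a/2$. At both points the lemma therefore gives $\log(2\alpha/|g|)\gtrsim\delta L$, so $|g|\le1$ there for large $A$. Since $|z|\le4|e^z-1|$ for $|z|\le1$, inequality (9) yields

$$|g(s)|\le\frac{12\tau}{\delta a}\,e^{\alpha V(s)/2}\le e^{(\alpha V(s)-(1-\delta)L)/2}.$$

This proves (11).

Next we bound $u$ on a small circle about the origin. For $|s_0|=\delta$, set

$$\zeta=\frac{1-s_0}{1-\bar s_0},\qquad\varphi_0(s)=\frac{\zeta s+s_0}{1+\bar s_0\zeta s}.$$

This is an automorphism of $\mathbb D$ with $\varphi_0(0)=s_0$, and

$$\varphi_0(s)-s=\frac{(1-s)(s_0+\bar s_0\zeta s)}{1+\bar s_0\zeta s}.$$

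Hence $|r_1\varphi_0(s)-s|\le3\delta(|1-s|+a)$. By (11) and Lemma 1(iii), the function $u(r_1\varphi_0(s))/(1+\delta')$ is admissible at level

$$x'=\frac{1-\delta-\delta'}{1+\delta'}\,x.$$

By (7), a small enough $\delta=\delta(\eta,\rho,M)$ gives $u(r_1s_0)\le-\Phi(x')\le-(1-\eta)\Phi(x)$. Thus $|g|/\alpha\le2e^{-(1-\eta)\Lambda/2}$ on the circle of radius $r_1\delta\ge\delta/2$. Cauchy's estimate gives the theorem with $K_\eta=16/\delta^2$. ■

## IV. A Matching Lower Bound

We now turn an admissible function into a second traffic mix that the sketch cannot tell from the first. Two tools are needed. One is the one-variable case of the Ohsawa–Takegoshi theorem [11], with the constant obtained by Błocki [1].

**Extension theorem.** *If $w$ is subharmonic on $\mathbb D$ and $w(0)>-\infty$, there is a holomorphic $f$ on $\mathbb D$ with $f(0)=e^{w(0)/2}$ and $\int_{\mathbb D}|f|^2e^{-w}\le\pi$, the integral being with respect to area.*

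The other is a local lower bound on the counter law, proved in Appendix B.

*Lemma 4:* Under (2), for every $j\ge1$ there is $r\in(0,1]$ with

$$c_jr^{2j}\gtrsim j^{-1-\rho}\,C^*(r^2)\,e^{-8\sqrt{\alpha V(r)}}.$$

*Theorem 4:* Assume (2), and fix $k\ge1$ and $\eta\in(0,1)$. There are $\kappa>0$ and $A_0$, depending only on $k,\eta,\rho,M$, with the following property. For $A\ge A_0$ and $1\le\alpha\le L^4$, some $\boldsymbol\theta'\in U_\eta$ satisfies

$$(\theta'_k-\theta_k)^2\ge\kappa\,e^{-(1+\eta)\Lambda},$$

while the laws of the entire array under $\boldsymbol\theta$ and $\boldsymbol\theta'$ are within total variation distance $A^{-\kappa}$. Consequently, under one of the two, any estimator errs by at least $|\theta_k'-\theta_k|/2$ with probability at least $(1-A^{-\kappa})/2$.

*Proof:* Fix a small $\delta\le1/8$, take $\delta'$ from Lemma 1, and put

$$p=4+\rho,\qquad\lambda=\frac{1-3\delta}{1+\delta'},\qquad y=\frac{(1+p\delta)x}{\lambda}.$$

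By (7) we can choose $\delta=\delta(\eta,\rho,M)$ so that $\Phi(y)\le(1+\eta)\Phi(x)$. In this proof, $O(\cdot)$ constants may depend on $k,\eta,\rho,M$.

**An analytic function.** Take a $y$-admissible $u$ with $-u(0)\le\Phi(y)+1/\alpha$, and apply the extension theorem to $w=\alpha u$. Then

$$f(0)^2\ge e^{-1-(1+\eta)\Lambda}.\tag{12}$$

For any disc $D\subset\mathbb D$ with center $z$ and radius $R$, the sub-mean inequality for $|f|^2$ gives

$$|f(z)|^2\le R^{-2}\min\big\{1,\,e^{\alpha(\sup_DV-y)}\big\}.\tag{13}$$

Since $V(\bar s)=V(s)$, replacing $f(s)$ by $(f(s)+\overline{f(\bar s)})/2$ preserves (12) and (13). So we may assume that $f$ has real coefficients.

**Making the coefficients decay.** Let $\varphi(s)=(1-\delta)s/(1-\delta s)$. The identity

$$|1-\delta s|^2-(1-\delta)^2|s|^2=\delta|1-s|^2+(1-\delta)(1-|s|^2)$$

shows that $1-|\varphi(s)|\ge\delta|1-s|^2/4$ on $\mathbb D$. Also $|\varphi(s)-s|\le2\delta|1-s|$. So the disc with center $\varphi(s)$ and radius $\delta|1-s|^2/4$ lies in $\mathbb D$, and within distance $3\delta|1-s|$ of $s$. By (13) and Lemma 1(iii) with $t=0$,

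$$|f(\varphi(s))|^2\le\frac{16}{\delta^2|1-s|^4}\min\big\{1,\,e^{\alpha((1+\delta')V(s)-y)}\big\}.\tag{14}$$

Let $m=\lceil1+\rho\rceil$ and $F(s)=(1-s)^{2m+2}f(\varphi(s))$. By (13), $|f(z)|\le1/(1-|z|)$. Cauchy's estimates and the chain rule then give

$$(f\circ\varphi)^{(i)}(s)=O(|1-s|^{-2-2i}),\qquad 0\le i\le m.$$

By Leibniz's rule, $F$ and $F^{(m)}$ are $O(1)$ on $\mathbb D$. The $j$th Taylor coefficient of $F$ is therefore $O((j+1)^{-m})$.

**The second distribution.** Put $q=1-A^{-\delta}$ and

$$h(s)=\varepsilon\,s^k(q-s)F(s)=\sum_{j\ge k}h_js^j.$$

For a small enough constant $\varepsilon=\varepsilon(k,\eta,\rho,M)>0$, we have for all $j\ge 1$ and $s\in\mathbb D$

$$|h_j|\le\eta\theta_j,\qquad|h(s)|\le\delta V(s),\qquad|h(s)|^2\le A^{-1-p\delta}\,e^{(1-3\delta)\alpha V(s)}.\tag{15}$$

The first bound follows from the coefficient decay and (2). The second follows from (14) and $V(s)\ge\theta_1|1-s|^2$. The third follows from (14) and $\min(1,e^z)\le e^{\lambda z}$.

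Define $\theta'_j=\theta_j+h_jq^j$. Since $h(q)=0$, this is a probability distribution, and it lies in $U_\eta$. Moreover $\theta'_k-\theta_k=\varepsilon q^{k+1}f(0)$. Once $q\ge1/2$, (12) gives the claimed separation.

**Indistinguishability.** Write

$$\Delta(s)=C^*(s)\big(e^{\alpha h(s)}-1\big)=\sum_{j\ge1}d_js^j.$$

For $|s|=r<1$, using (3), (15) and $V(s)\ge V(r)$,

$$|\Delta(s)|^2\le|C^*(s)|^2\,\alpha^2|h(s)|^2e^{2\alpha|h(s)|}\le\alpha^2A^{-1-p\delta}\,C^*(r^2)\,e^{-\delta\alpha V(r)}.$$

By Cauchy's estimate the right side also bounds $d_j^2r^{2j}$, and by continuity this remains true at $r=1$. Choose $r$ from Lemma 4. As $8\sqrt v-\delta v\le16/\delta$ for $v\ge0$,

$$d_j^2/c_j=O\big(\alpha^2A^{-1-p\delta}j^{1+\rho}\big).\tag{16}$$

Let $P$ and $P'$ be the compound Poisson laws with intensities $\alpha\theta_jq^j$ and $\alpha(\theta_j+h_j)q^j$. Because $h(q)=0$,

$$P(j)=\frac{c_jq^j}{C^*(q)},\qquad P'(j)=\frac{(c_j+d_j)q^j}{C^*(q)}.$$

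By (4) and (5), $C^*(q)\ge1/2$ for large $A$. Also $\sum_jq^jj^{1+\rho}=O(A^{(2+\rho)\delta})$. Hence (16) gives, for large $A$,

$$\chi^2(P'\|P)=\frac1{C^*(q)}\sum_j\frac{q^jd_j^2}{c_j}=O(\alpha^2A^{-1-2\delta})\le A^{-1-\delta}.$$

The $A$-fold products have $\chi^2$ divergence at most $e^{A^{-\delta}}-1$, and so total variation distance at most $A^{-\delta/2}$.

Finally, add to each coordinate an independent compound Poisson variable with intensities $\alpha\theta_j(1-q^j)$. This turns $P$ and $P'$ into the counter laws for $\boldsymbol\theta$ and $\boldsymbol\theta'$, and cannot increase the distance. The statement about estimators is Le Cam's two-point bound. ■

Theorems 3 and 4 match in the local minimax sense. For $\eta\le1/2$, every $\boldsymbol\vartheta\in U_\eta$ satisfies (2) with constant $2M$, and has $V_{\boldsymbol\vartheta}\le(1+\eta)V$. By (6) and (7), its exponent is at least $(1-O(\eta))\Lambda$. Thus, when $\Lambda\to\infty$, the best squared error attainable with high probability throughout $U_\eta$ is

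$$\exp\big(-(1+O(\eta)+o(1))\Lambda\big).$$

## V. Comparison

### A. The Critical Load

By (7), $\Lambda\asymp L\,a(L/\alpha)$. This is of order $L$ when $\alpha\le2L$. Table I gives the remaining range and defines $\alpha_*$.

| Tail index | Order of $\Lambda$ for $\alpha\ge2L$ | Critical load $\alpha_*$ |
|---|---|---|
| $0<\rho<2$ | $(L^{1+\rho}/\alpha)^{1/\rho}$ | $L^{1+\rho}$ |
| $\rho=2$ | $\big(L^3/(\alpha\log(\alpha/L))\big)^{1/2}$ | $L^3/\log L$ |
| $\rho>2$ | $(L^3/\alpha)^{1/2}$ | $L^3$ |

TABLE I. Error exponent and critical load, with $L=\log A$.

*Theorem 5:* Assume (2), fix $\eta\in(0,1/2]$, and let $A\to\infty$ with $\alpha=\alpha(A)\ge1$. If $\alpha/\alpha_*\to0$, then

$$\sup_{\boldsymbol\vartheta\in U_\eta}\mathbb E_{\boldsymbol\vartheta}\|\hat{\boldsymbol\theta}-\boldsymbol\vartheta\|_1\to0.$$

Otherwise, for each fixed $k$, no estimator of $\vartheta_k$ is uniformly consistent on $U_\eta$.

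*Proof:* If $\alpha/\alpha_*\to0$, then $\Lambda\to\infty$ uniformly on $U_\eta$ by Table I. Theorem 3 and (10) give the first claim.

Otherwise $\alpha/\alpha_*$ is bounded away from zero along a subsequence. Where $\alpha\le L^4$, the exponent $\Lambda$ is bounded, and Theorem 4 supplies indistinguishable pairs separated by a constant.

Where $\alpha>L^4$, apply Theorem 4 to $A'=\lceil\exp(\alpha^{1/4})\rceil\ge A$ counters at the same load. Its hypothesis holds, and the exponent is again bounded. A pair that is indistinguishable from $A'$ counters is also indistinguishable from $A$ of them. ■

The Pareto examples of [13] have $\rho=1/2$, $1$ and $2$. Without truncation, their critical loads are $L^{3/2}$, $L^2$ and $L^3/\log L$.

### B. The Sketch Against Flow Sampling

FS with $n$ sampled flows estimates a fixed $\theta_k$ with squared error of order $1/n$. For power law traffic with $\alpha=o(\alpha_*)$, the sketch is therefore worth

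$$n=e^{(1+o(1))\Lambda}$$

sampled flows. The rule $p_f\ge e^{-\alpha}$ of [13] values it at no more than $\alpha e^{L-\alpha}$ flows. Theorem 1 shows when the two valuations agree.

- If $\alpha\le L/x_c$, then $\Lambda=L-\alpha$, and no estimator improves on the Cramér–Rao exponent. This covers $\alpha\le L/3$, a condition met by the parameters of the trace experiment in [13].
- If $\alpha=L/x$ for a fixed $x<x_c$, the sketch is worth $A^{\Phi(x)/x+o(1)}$ flows. This exceeds the Cramér–Rao valuation by a power of $A$.
- If $2L\le\alpha=o(\alpha_*)$, FS at rate $e^{-\alpha}$ captures no flow at all with probability tending to one. The sketch still recovers the whole distribution in $\ell_1$.

The lower bound also limits the improvement. Convexity and $\Phi(3)=2$ give $\Lambda\le L-\min(\alpha,L/3)$. Under the equal memory model of [13], FS retains a number of flows proportional to $A$. So once $\alpha$ is at least a fixed multiple of $\log A$, FS at equal memory wins by a power of $A$, in the local minimax sense, against every decoder of the sketch.

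## VI. Conclusions

For power law traffic and independent counters, we have determined the load up to which the counter sketch can be decoded, and the exact exponent of its error for each fixed flow size. Fisher information gives the right exponent up to a constant multiple of $\log A$. Beyond that point the inequality constraints matter, and when $\rho>2$ they keep the sketch usable for all $\alpha=o(\log^3A)$.

The results are asymptotic, and we claim no gain at particular router parameters. Two questions remain open: whether a fast algorithm attains the exponent $\Lambda$, and how the exponent changes when the flow size $k$ grows with the load.

## Appendix

### A. Proof of Lemma 1

We have $|s^k-s'^k|\le\min(2,k|s-s'|)$. The triangle inequality in $\ell_2(\boldsymbol\theta)$ then gives

$$\big|\sqrt{V(s)}-\sqrt{V(s')}\big|\le2\sqrt{\psi(|s-s'|)}.\tag{17}$$

(i) The first two inequalities follow from the series for $V$. Put $v=|1-s|$. Taking $s'=1$ in (17) gives $V(s)\le4\psi(v)$. If $kv\le1/2$, then

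$$|1-s^k|=v\Big|\sum_{i<k}s^i\Big|\ge v\Big(k-\sum_{i<k}iv\Big)\ge\tfrac34kv.$$

For $0<v\le1/2$ it follows from (2) that $V(s)\gtrsim v^2\sum_{k\le1/(2v)}k^{1-\rho}\asymp\psi(v)$. For $v>1/2$, use $V(s)\ge\theta_1v^2$.

(ii) If $x\ge1$, then $a=1$ and $v\le2$. If $x<1$ and $v>a$, then (5) and part (i) give $x=\psi(a)\lesssim(a/v)^\gamma V(s)$. So $V(s)<x$ forces $v\lesssim a$.

(iii) By (5), the doubling bound for $\psi$, and part (i),

$$\psi(|s-s'|)\lesssim\delta^\gamma\psi(v+t)\lesssim\delta^\gamma\big(V(s)+\psi(t)\big).$$

Insert this in (17) and square. ■

### B. Proof of Lemma 4

For $t\ge0$, let $r=e^{-t/2}$ and $P_t(i)=c_ir^{2i}/C^*(r^2)$. This law is compound Poisson with intensities $\alpha\theta_ke^{-tk}$. Let $\mu_t$ and $\sigma_t$ be its mean and standard deviation.

The function $\mu_t+2\sigma_t$ is continuous on $(0,\infty)$ and tends to $0$ at infinity. As $t\downarrow0$ it increases to $\mu_0+2\sigma_0$, which may be infinite. If that limit exceeds $j$, choose $t>0$ with $\mu_t+2\sigma_t=j$. Otherwise take $t=0$.

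By Chebyshev's inequality, the values $i\ge0$ with $|i-\mu_t|<2\sigma_t$ carry $P_t$-mass at least $3/4$. For each of them, $k=j-i$ satisfies $1\le k\le j$ and $tk\le4t\sigma_t$. Differentiating the generating function gives Panjer's recursion, and hence

$$jP_t(j)=\sum_{k=1}^jk\alpha\theta_ke^{-tk}P_t(j-k)\ge\frac{3}{4M}\,j^{-\rho}e^{-4t\sigma_t}.$$

Finally, $ze^{-z}\le1-e^{-z}$ with $z=tk/2$ gives

$$t^2\sigma_t^2=\alpha\sum_k\theta_k(tk)^2e^{-tk}\le4\alpha V(r).$$

Combining the last two displays proves the lemma. ■

### C. Theorem 2 Under Random Hashing

Fix $N_f=\alpha A$ flows with empirical size distribution $\boldsymbol\theta$, and hash them independently and uniformly. Keep $\mathbf c=(c_j)$ as defined by (1).

Rehashing one flow changes two counters, and so changes $\hat{\mathbf c}$ by at most $8/A^2$ in squared $\ell_2$ norm. The Efron–Stein inequality gives $\sum_j\operatorname{Var}\hat c_j\le4\alpha/A$.

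Next, couple each flow's indicator of landing in a given counter with a Poisson variable of mean $1/A$. Each coupling fails with probability at most $A^{-2}$, so $\|\mathbb E\hat{\mathbf c}-\mathbf c\|_1\le2\alpha/A$. For $\alpha\le A$ we obtain $\mathbb E\|\hat{\mathbf c}-\mathbf c\|_2^2\le8\alpha/A$.

Let $\hat{\boldsymbol\theta}$ now minimize $\|\hat{\mathbf c}-\mathbf c(\boldsymbol\vartheta)\|_2^2$ over $\Theta$ to within $1/A$. With probability at least $1-1/L$, both $\mathbf c(\boldsymbol\theta)$ and $\mathbf c(\hat{\boldsymbol\theta})$ lie within $\ell_2$ distance $\tau$ of $\hat{\mathbf c}$. Cauchy–Schwarz then gives (8). This is the only property of the good event used in Lemma 3 and Theorem 2. ■
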